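\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\Run}{\operatorname{Run}}

\title{The Capacity of Exact Matrix--Vector Computation\\
in the Adversarial Distributed Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative linear solver chooses each matrix--vector product from the
results of the earlier ones. We determine the cost of reproducing such a
computation when an adaptive adversary may replace any $p$ fraction of the
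products, no product is trusted, and arithmetic is exact, over the reals or a
large finite field. For every fixed $p\in(0,1)$, any solver that uses $T$
products can be run with asymptotically $T/(1-\sqrt p)^2$ untrusted products.
The result is a list of constant size that contains the solver's output with
high probability. For $p\le1/4$ the list has one element. The constant is
optimal: in high dimension, no randomized method needs fewer products to
compute the $T$-th Richardson iterate exactly, even with an exponentially long
list. We also find the optimal constant for every fixed list size, and attain
it in polynomial time up to any fixed gap. In particular, least squares
problems can be solved, up to a list of $\lfloor1/(1-p)\rfloor$ candidates,
within a constant factor of the conjugate gradient iteration bound at every
adversarial rate $p<1$.
\end{abstract}

\section{Introduction}

Large linear systems are usually solved by iterative methods, and the costly
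part of each iteration is often handed to other machines. Those machines may
be faulty or malicious. A wrong result spoils the current iterate, and it also
changes every question that the solver asks afterwards.

Huang, Li and Needell \cite{HLN} studied this problem for the randomized
Kaczmarz method, with the aim of tolerating adversarial rates above $1/2$.
Their central worker sends the same task to several workers and uses the mode
of the answers. They assume that the adversarial workers fall into categories,
each smaller than the group of reliable workers. Their convergence bound has
an error floor that depends on the size of the corruptions. They leave other
iterative methods as future work. This raises a general question. Can every
iterative solver survive an unrestricted adversarial majority, and how much
redundancy does that take?

We answer it for solvers that access their data through matrix--vector
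products. Let $\F$ be $\R$ or a finite field, and let
$M\in\F^{d_1\times d_2}$ be a fixed matrix unknown to the central worker. A
\emph{solver} $\cS$ is a deterministic procedure that asks for at most $T$
products $Mx$, choosing each $x$ from the earlier answers, and then produces
an output. It is defined on every sequence of answers. A randomized solver is
covered by fixing its coins at the start. Examples include Richardson
iteration, conjugate gradients, GMRES, the Lanczos method, and Wiedemann's
algorithm over finite fields \cite{Wie}.

The central worker makes $N$ \emph{calls}. In a call it sends a query
$q\in\F^{d_2}$ and receives an answer $y\in\F^{d_1}$. The call is
\emph{correct} if $y=Mq$ and \emph{wrong} otherwise. An adversary chooses the
answers, subject only to the condition that at most $E$ calls are wrong. The
adversary knows $M$, the current query, and all coins tossed so far. Thus the
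corruption may move among the workers over time, and a block-list gives no
protection. Arithmetic is exact.

When $E\ge N/2$, the adversary can alternate between two matrices. We
therefore let the central worker return a list of at most $\ell$ outputs, one
of which must be the output of $\cS$ on $M$. The question is how large the
\emph{rate} $T/N$ can be at adversarial rate $p=E/N$. The answer is
\begin{equation}\label{eq:cap}
C_\ell(p)=
\begin{cases}
(1-\sqrt p)^2, & 0<p\le\bigl(\frac{\ell}{\ell+1}\bigr)^2,\\[4pt]
\dfrac1{\ell+1}-\dfrac p\ell, &
 \bigl(\frac{\ell}{\ell+1}\bigr)^2\le p\le\frac{\ell}{\ell+1},\\[8pt]
0, & \frac{\ell}{\ell+1}\le p<1.
\end{cases}
\end{equation}

\subsection{Contribution}

Our main result has three parts: a method, a matching lower bound for each
list size, and a lower bound for very long lists.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, $R\in(0,1]$ and an integer $\ell\ge1$. Let $N\to\infty$,
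$E=\lfloor pN\rfloor$ and $T=\lceil RN\rceil$.
\begin{enumerate}
\item[(a)] Suppose $R<C_\ell(p)$. There is a constant
$\gamma=\gamma(p,R,\ell)$ for which the following holds over $\R$ and over
every finite field with at least $N^\gamma$ elements. For every solver with at
most $T$ products, every $M$ and every adversary, a method with at most $N$
calls returns at most $\ell$ outputs, and these include the solver's output on
$M$ with probability $1-O(N^{-2})$. The method uses $O(N^\gamma(d_1+d_2))$
field operations and $O(N)$ executions of the solver's own code.
\item[(b)] Suppose $R>C_\ell(p)$. Let $\F$ be $\R$ or any finite field, let
$d_1=d_2=d\ge3N$, let $b\in\F^d$ be nonzero, and let $\pi$ be a polynomial of
degree exactly $T$. For every randomized method with $N$ calls and at most
$\ell$ outputs, there are a matrix $M$ and an adversary for which $\pi(M)b$ is
missing from the list with probability at least $1/(\ell+1)-o(1)$.
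\item[(c)] Suppose $R>(1-\sqrt p)^2$. With $\F,d,b,\pi$ as in (b), every
randomized method with $N$ calls and at most $2^N$ outputs misses $\pi(M)b$
with probability $1-o(1)$, for some matrix and some adversary.
\end{enumerate}
\end{theorem}

The vector $\pi(M)b$ can be computed with $T$ correct products. One example is
the Richardson iterate $\sum_{j\le T}(I-M)^jb$ for the system $Mx=b$. So
$C_\ell(p)$ is the capacity of this model. For long enough lists, the theorem
says that $T$ adaptive products in the presence of $E$ errors cost $N$ calls,
where to leading order
\[
\sqrt N=\sqrt T+\sqrt E .
\]
Lists do not improve the capacity for $p\le1/4$. The capacity is positive
exactly when $\ell\ge\lfloor1/(1-p)\rfloor$.

The scope of the theorem has two limits. A call returns a whole product,
whereas a worker in \cite{HLN} returns the residual of one row. Also, parts
(b) and (c) concern exact outputs for general matrices. They do not exclude
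cheaper approximate solutions for special classes of real matrices.

\subsection{Related work}

\noindent\textbf{Corrupted linear systems.}
Quantile Kaczmarz methods tolerate a minority of corrupted equations under
assumptions on the rows \cite{HNRS,Bat}. Short lists are the usual goal when
most of the data are corrupted \cite{CSV}. They have been obtained for
regression with suitably distributed rows \cite{KKK}, and for federated
learning in which clients vote on candidate models \cite{LiD}. For the number
of products needed to solve a linear system without errors, see \cite{DEM} and
its references.

\medskip
\noindent\textbf{Fault-tolerant linear algebra.}
Checksums \cite{HA} and Freivalds' random test \cite{Fre} detect wrong products
by using some trusted computation with the matrix. Selectively reliable and
self-stabilizing Krylov methods need occasional reliable steps \cite{BFHH,SV}.
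Self-correction of linear maps \cite{BLR,AGGS} assumes that the faulty program
does not adapt to earlier queries. Coded computation protects each iteration
separately and bounds the number of errors within it \cite{DSD,SAMA}. None of
these assumptions is available here. Our checks use Freivalds' idea, and they
repair earlier errors as random linear combinations repair erasures in network
coding \cite{Ho}. For small $p$, the spacing of the checks resembles Young's
square-root rule for checkpoints \cite{You}.

\medskip
\noindent\textbf{Coding for interaction.}
For one-way communication over large alphabets, the best rate with list size
$\ell$ is $1-(1+1/\ell)p$ \cite{ST,BGM}. Interactive coding, introduced by
Schulman \cite{Sch}, is the closest relative of our problem. Square-root losses
in rate at small noise appear in \cite{KR,Hae}. List decoding at constant rate
against any error fraction below one was developed in \cite{BE,GH}. Our
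polynomial-time version adapts the boosting idea of Ghaffari and Haeupler
\cite{GH}. In those works both parties may encode their messages, while our
workers only multiply by $M$. Theorem~\ref{thm:main} therefore does not settle
the capacities of those models. We know of no earlier determination of the
capacity for adaptive linear queries.

\section{Method}\label{sec:method}

Repeating a query does not help against this adversary, who can corrupt all of
its copies. We instead take a mode over entire computations. A random
combination of all earlier queries tests a whole history at once, and we let
each answer support at most one history.

The central worker keeps a subspace $V\subseteq\F^{d_2}$ that contains all
queries made so far. For a linear map $H:V\to\F^{d_1}$, let $\Run(H)$ be the
execution of $\cS$ from its start in which each query $x\in V$ is answered by
$Hx$. It uses no calls. It ends either with an output or with a
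\emph{request}, which is the first query that lies outside $V$.

A linear map $H:V\to\F^{d_1}$ is a \emph{candidate} if the queries of the
earlier calls $(q,y)$ with $y=Hq$ span $V$. When $V=\{0\}$, the zero map is a
candidate. Each candidate is determined by a subset of the earlier calls.

Algorithm~\ref{alg:main} works in \emph{rounds}. A round begins with a
\emph{check}, which is a call at a random vector of $V$. A candidate that
predicted the answer is \emph{confirmed}. If its run is complete, its output
gets a vote. Otherwise it gets a \emph{burst}, in which its next requests are
sent to the workers. A burst has $c$ slots on average. A large $c$ spends few
calls on checks, while a small $c$ limits the work that one wrong answer can
cause.

\begin{algorithm}[ht]
\caption{Check, advance and vote}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} solver $\cS$, number of calls $N$, list size $\ell$,
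real $c\ge1/\ell$, finite set $\Sigma\subseteq\F$ of size $Q$
\STATE Set $V=\{0\}$, with the empty basis
\WHILE{at least $1+\lceil c\rceil$ calls remain}
\STATE Let $\mathcal H$ be the current set of candidates
\STATE Draw $q\in V$ with independent uniform coordinates in $\Sigma$; send $q$
and receive $y$
\IF{some $H\in\mathcal H$ satisfies $Hq=y$}
\STATE Confirm one such $H$
\IF{$\Run(H)$ ends with an output}
\STATE Give that output one vote
\ELSE
\STATE Perform \textsc{Advance} $\lfloor c\rfloor$ times
\STATE Toss a fresh coin; with probability $c-\lfloor c\rfloor$, perform
\textsc{Advance} once more\label{line:coin}
\ENDIF
\ENDIF
\ENDWHILE
\STATE \textbf{Output:} the (at most) $\ell$ outputs with the most votes
\end{algorithmic}
\smallskip
\textsc{Advance}: if $\Run(H)$ ends with a request $x$, send $x$ and receive
$y$, append $x$ to the basis of $V$, and extend $H$ by $Hx=y$. Otherwise do
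nothing.
\end{algorithm}

The coin in line~\ref{line:coin} is tossed only after the first
$\lfloor c\rfloor$ slots. This prevents the adversary from aiming at the
longer bursts. As written, the algorithm may have exponentially many
candidates. Section~\ref{sec:fast} removes this cost.

\section{Theoretical results}

We analyze a single check, then Algorithm~\ref{alg:main}, then its
polynomial-time version. The lower bound comes last. Table~\ref{tab:notation}
lists the notation for the upper bound.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
$T,\ N,\ E$ & Products used by the solver, calls allowed, wrong calls allowed\\
\hline
$\ell,\ c,\ Q$ & List size, mean number of slots in a burst, size of $\Sigma$\\
\hline
$K$ & Number of slots in a burst; $|K-c|<1$ and $\E K=c$\\
\hline
$\Delta$ & $\dim V$ minus the dimension spanned by the queries of correct calls\\
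\hline
$v,\ f$ & Numbers of votes cast after correct checks and after wrong checks\\
\hline
$\Lambda$ & Number of productive calls (Section~\ref{sec:conv})\\
\hline
\end{tabular}
\end{table}

\subsection{The effect of a check}

We call $\Delta\ge0$ the \emph{deficit}. The true map $M|_V$ is a candidate
exactly when $\Delta=0$. A wrong call in a burst raises $\Delta$ by one. A
correct call in a burst, or a wrong check, leaves it unchanged.

Call a check \emph{generic} if its query $q$ has two properties. First,
$Hq\ne Mq$ for every candidate $H\ne M|_V$. Second, if $\Delta>0$, then $q$ is
outside the span of the queries of the earlier correct calls.

\begin{lemma}\label{lem:check}
Given the past, a check fails to be generic with probability at most $2^N/Q$.
A correct generic check confirms $M|_V$ if $\Delta=0$. If $\Delta>0$, it
confirms nothing and lowers $\Delta$ by one.
\end{lemma}

\begin{proof}
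There are at most $2^{N-1}$ candidates. So $q$ must avoid at most $2^N$ proper
subspaces of $V$, all fixed before $q$ is drawn. Each lies in the kernel of a
nonzero linear form in the coordinates of $q$, and hence has probability at
most $1/Q$. The answer to a correct generic check can match no candidate other
than $M|_V$. The remaining claims follow from the definition of $\Delta$.
\end{proof}

\subsection{Correctness of the method}\label{sec:conv}

\begin{theorem}\label{thm:upper}
Let $c\ge1/\ell$ and suppose that
\begin{equation}\label{eq:budget}
N>\Bigl(1+\frac1c\Bigr)T+(1+c)E+c+3+\ell\sqrt{N\ln N}.
\end{equation}
Then the list returned by Algorithm~\ref{alg:main} contains the output of $\cS$
on $M$ with probability at least $1-N^{-2}-N2^N/Q$.
\end{theorem}

The proof charges each call to progress of the true run or to a wrong answer.
A call in a burst is \emph{productive} if the check and all earlier calls of
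its round were correct. Suppose all checks are generic. Then $H=M|_V$ just
before a productive call, so its query is a request of the true run. That query
lies in $V$ from then on. Hence $\Lambda\le T$.

For the $i$-th burst, let $K_i$ be its number of slots. Put $\sigma_i=-1/c$ if
its check and all calls in its first $\lfloor c\rfloor$ slots are correct, and
$\sigma_i=1$ otherwise. Define
\[
S=\sum_i\sigma_i(K_i-c).
\]
The number $\sigma_i$ is determined before the coin that decides $K_i$ is
tossed. So $S$ is a sum of at most $N$ martingale differences. Given the past,
each lies in an interval of length $\max(1,1/c)\le\ell$. The Azuma--Hoeffding
inequality gives
\begin{equation}\label{eq:azuma}
\Pr\bigl(S>\ell\sqrt{N\ln N}\bigr)\le N^{-2}.
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that all checks are generic and that $E'$ calls are wrong. Then the
number of calls made by Algorithm~\ref{alg:main} is at most
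\[
v-cf+\Bigl(1+\frac1c\Bigr)\Lambda+(1+c)E'+2+S .
\]
\end{lemma}

\begin{proof}
Consider a round that casts no vote. Let it have $n$ calls, of which $\lambda$
are productive and $e$ are wrong, and let it change the deficit by $\delta$.
Put
\[
X=n+\delta-(1+1/c)\lambda-(1+c)e .
\]
If the round has a burst, let $w$ be the number of wrong calls in the burst.
Then $n\le1+K$ and $\delta=w$. There are four cases.

\emph{No candidate is confirmed.} If the check is wrong, then $X=-c$. If it is
correct, then $\delta=-1$ by Lemma~\ref{lem:check}, so $X=0$.

\emph{A wrong check starts a burst.} Here $e=1+w$ and $\lambda=0$, so
\[
X\le1+K+w-(1+c)(1+w)\le K-c .
\]

\emph{A correct check starts a burst, and one of the first $\lfloor c\rfloor$
slots has a wrong call.} Here $e=w\ge1$. The first call of the burst is
productive, so $\lambda\ge1$ and
\[
X\le1+K+w-(1+1/c)-(1+c)w\le K-c .
\]

\emph{A correct check starts a burst, and none of the first $\lfloor c\rfloor$
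slots has a wrong call.} Every call of the burst is productive. So
$n=1+\lambda$, $e=w$ and $X\le1-\lambda/c$. If $\lambda=K$, this reads
$X\le-(K-c)/c$. If $\lambda<K$, some slot found $\Run(M|_V)$ complete. This
happens in at most one round, because afterwards a correct check never starts a
burst. In that round $K\ge2$, so $c>1$ and $K/c\le2$. Thus
$X\le1\le2-(K-c)/c$.

Summing over the rounds without a vote gives $\sum X\le2+S$. Rounds with a vote
do not change the deficit, so $\sum\delta$ is the final deficit and is
nonnegative. Also $\sum e=E'-f$ and $\sum\lambda=\Lambda$. Therefore
\[
\sum n\le(1+1/c)\Lambda+(1+c)(E'-f)+2+S .
\]
The rounds with a vote account for $v+f$ more calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:check} and \eqref{eq:azuma}, with the stated probability all
checks are generic and $S\le\ell\sqrt{N\ln N}$. The algorithm makes at least
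$N-c-1$ calls. Lemma~\ref{lem:count}, the bounds $\Lambda\le T$ and $E'\le E$,
and \eqref{eq:budget} give
\[
v>cf\ge f/\ell .
\]
By Lemma~\ref{lem:check}, all $v$ votes cast after correct checks go to the
true output. The other outputs share at most $f<\ell v$ votes. So fewer than
$\ell$ of them have $v$ or more votes, and the true output is on the list.
\end{proof}

\begin{remark}
The leading terms of \eqref{eq:budget} are smallest at $c=\sqrt{T/E}$, where
they equal $(\sqrt T+\sqrt E)^2$. If this value is below $1/\ell$, the best
admissible choice is $c=1/\ell$, which gives $(\ell+1)T+(1+1/\ell)E$. These are
the first two branches of \eqref{eq:cap}.
\end{remark}

\subsection{A polynomial-time version}\label{sec:fast}

To keep the set of candidates small, we restart Algorithm~\ref{alg:main} after
every $B=O(\log N)$ calls. Progress is carried between these \emph{blocks} by a
tree of partial computations, as in \cite{GH}.

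A node of the tree $\cT$ is a partial transcript $(x_1,y_1,\dots,x_j,y_j)$ of
$\cS$. Its parent omits the last pair, and the root is empty. A node is
\emph{true} if $y_i=Mx_i$ for all $i$. Since $\cS$ is deterministic, the true
nodes form a path from the root.

\begin{lemma}\label{lem:search}
Fix $\cT$, and then draw $\rho_1,\dots,\rho_T$ independently and uniformly from
$\Sigma$. There is a procedure, deterministic given $\rho$, that asks for at
most $2+2\log_2|\cT|$ products on every sequence of answers. With probability
at least $1-|\cT|/Q$ over $\rho$, it finds the deepest true node when its
answers are correct.
\end{lemma}

\begin{proof}
Test a node by asking for $M\sum_i\rho_ix_i$ and comparing the answer with
$\sum_i\rho_iy_i$. True nodes pass, and each false node passes with probability
at most $1/Q$. Assume that no false node passes.

Keep a connected set of nodes that contains the deepest true node $u^*$,
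starting with all of $\cT$. Test a node $u$ whose removal splits this set into
components of at most half its size. If $u$ is false, then $u^*$ is in the
component containing the parent of $u$. If $u$ is true and is a complete
transcript, then $u^*=u$. Otherwise ask for the product that $\cS$ requests at
$u$. If a child of $u$ records the answer, then $u^*$ is in the component of
that child. If none does, then $u^*=u$. Each step uses at most two products and
halves the set. If wrong answers leave the set empty, return the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $c=\max(p^{-1/2}-1,\,1/\ell)$. Since $C_\ell(p)>0$, we have
$C_\ell(p)=c/(1+c)-cp$. So the hypothesis $R<C_\ell(p)$ says that
\[
\eta:=1-(1+1/c)R-(1+c)p>0 .
\]
Let $B=\lceil\beta\log_2N\rceil$ for a constant $\beta$ chosen below, and use
$J=\lfloor N/B\rfloor$ blocks. Initially $\cT$ consists of its root.

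At the start of a block, draw a fresh $\rho$. Let $\cS'$ be the solver that
applies Lemma~\ref{lem:search} to the tree as it stands at that moment, and
then continues $\cS$ from the node found. Run Algorithm~\ref{alg:main} on
$\cS'$ with $B$ calls. Start from $V=\{0\}$ and form candidates from the calls
of this block only. For each confirmed $H$ whose run gets past the search,
record the transcript of $\cS$ reached by $\Run(H)$ at the time of
confirmation. At the end of the block, add these transcripts and their prefixes
to $\cT$. Pool the votes of all blocks and return the $\ell$ leading outputs.

We always have $|\cT|\le NT+1$, so a search uses at most $s=O(\log N)$
products. Except with probability
\begin{equation}\label{eq:fail}
N^{-2}+N2^B/Q+N(NT+1)/Q,
\end{equation}
the following three statements hold. All checks are generic. In every block,
$\cS'$ with correct answers finds the deepest true node, and so has the same
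output as $\cS$ on $M$. The sum of $S$ over all blocks is at most
$\ell\sqrt{N\ln N}$. Assume all three.

Suppose a block increases the depth of the deepest true node by $g$. We claim
that it has at most $g+s+c+1$ productive calls. Consider its last round with a
productive call. That round confirms $M|_V$, and $\Run(M|_V)$ answers the
queries of all earlier productive calls of the block. At most $s$ of these
belong to the search. The others extend the true path, and this extension is
recorded, so there are at most $g$ of them. The round itself has at most $c+1$
productive calls. This proves the claim.

The increments $g$ sum to at most $T$, and each block makes at least $B-c-1$
calls. Apply Lemma~\ref{lem:count} to each block and add. For the pooled votes
we get
\begin{align*}
v-cf&\ge J(B-c-3)-(1+1/c)\bigl(T+J(s+c+1)\bigr)-(1+c)E-\ell\sqrt{N\ln N}\\
&\ge\eta N-O(N/\beta)-o(N),
\end{align*}
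where the constant in $O(N/\beta)$ depends only on $c$. For a large enough
constant $\beta$, this is positive for all large $N$. As in the proof of
Theorem~\ref{thm:upper}, the true output is then on the list.

Taking $Q=\lceil N^{\beta+5}\rceil$ makes \eqref{eq:fail} $O(N^{-2})$. Each
check examines at most $2^B\le2N^\beta$ subsets of calls, using linear algebra
on $O(B)$ vectors. There are $O(N)$ evaluations of $\Run$. Each consists of one
search, at most one execution of $\cS$, and at most $s+T$ evaluations of $H$
with a test of membership in $V$. This gives the stated cost for a suitable
$\gamma$.
\end{proof}

\begin{remark}\label{rem:bits}
The method does not hide information in high-precision queries. Suppose $M$ is
an integer matrix and the solver always queries integer vectors with $w$-bit
entries, as a fixed-point implementation does. Take $\Sigma=\{1,\dots,Q\}$.
Then every query above is an integer vector with $(w+O(\log N))$-bit entries,
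and a reliable worker needs only exact integer arithmetic.
\end{remark}

\subsection{The lower bound}\label{sec:lower}

Let $M\in\F^{d\times d}$ have independent entries, uniform if $\F$ is finite
and standard Gaussian if $\F=\R$. Over $\R$, methods are assumed measurable. We
bound the probability of success averaged over $M$, which yields the bound for
some fixed $M$. Put $x_j=M^jb$.

The adversary divides time into short phases and decides at random whether to
be honest in each. A lying phase contains one initial lie, followed by the lies
needed to keep the answers consistent. The method cannot tell the two kinds of
phase apart. If it asks many new questions, a lying phase needs few wrong
answers. If it asks few, an honest phase brings little progress.

In the phases defined below, each answer has one of three forms:
\begin{itemize}
\item a \emph{revealed} product $Mq$;
\item a \emph{masked} product $Mq+\xi$, where $\xi$ is independent of the past
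and of $M$, and is uniform on $\F^d$ if $\F$ is finite and
$\mathcal N(0,\varepsilon^2I)$ with $\varepsilon>0$ if $\F=\R$;
\item a linear combination of earlier answers, with coefficients determined by
the history.
\end{itemize}
Let $W$ be the span of the queries whose products have been revealed. Let $\cG$
be the information consisting of all the method's coins, the calls so far, and
the kinds of the phases begun so far. The form of the next answer will be
determined by $\cG$.

Over a finite field, a masked product is independent of $M$. So given $\cG$,
the matrix $M$ is uniform among those with the revealed values on $W$. Over
$\R$, its rows are conditionally independent Gaussian vectors with a common
covariance matrix whose kernel is $W$. In both cases:
\begin{equation}\label{eq:fresh}
\parbox{0.85\textwidth}{if $x\notin W$ is determined by $\cG$, then given $\cG$
the vector $Mx$ is uniform on $\F^d$, or is a nondegenerate Gaussian vector.}
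\end{equation}

The \emph{depth} $h$ is the least $j$ with $x_j\notin W$, or $\infty$ if there
is none. Both $h$ and $x_0,\dots,x_h$ are determined by $\cG$.

\begin{lemma}\label{lem:depth}
\leavevmode
\begin{enumerate}
\item[(i)] With probability at least $1-N2^{-N}$, no call raises the depth by
more than one.
\item[(ii)] At the end of a phase, let $\mathcal L$ be a list of at most $2^N$
vectors that is conditionally independent of $M$ given $\cG$. Then
$\Pr(h<T\text{ and }\pi(M)b\in\mathcal L)\le(N+1)2^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a revealed product enlarges $W$ to a space $W'$ that contains $x_h$,
with $\dim W'\le2N$. The space $W'$ is determined before the answer. By
\eqref{eq:fresh}, the vector $x_{h+1}=Mx_h$ lies in $W'$ with probability at
most $2^{2N-d}\le2^{-N}$. A union bound proves (i).

For (ii), condition on $\cG$ and $\mathcal L$, and suppose $h<T$. Reveal the
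products at $x_h,\dots,x_{T-2}$ in turn. The dimension of $W$ stays at most
$N+T\le2N$. By the preceding paragraph, except with probability $N2^{-N}$ we
end with $x_{T-1}\notin W$. Now $x_0,\dots,x_{T-1}$ are known, and $\pi(M)b$ is
a known vector plus a nonzero multiple of $Mx_{T-1}$. By \eqref{eq:fresh}, it
lies in $\mathcal L$ with probability at most $2^{N-d}\le2^{-N}$.
\end{proof}

\paragraph{One phase.}
A phase has $m=\lceil N^{1/3}\rceil$ calls. Let $W_0$ and $h$ be the space $W$
and the depth at its start. At a call of the phase, let $U$ be the span of
$W_0$ and the earlier queries of the phase. The call is \emph{new} if its query
$q$ is outside $U$. The \emph{pivot} is the first call with
$x_h\in U+\langle q\rangle$; it is new. There may be no pivot, and there is
none if $h=\infty$. Let $Y$ be the number of new calls from the pivot on,
including the pivot. Put $Y=0$ if there is no pivot.

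A call that is not new is answered by linearity, from the values of $M$ on
$W_0$ and the answers to the new calls of the phase. In an \emph{honest} phase
the product at every new call is revealed. In a \emph{lying} phase the product
at the pivot is masked, and the products at all other new calls are revealed.

\begin{lemma}\label{lem:phase}
An honest phase has no wrong calls, and on the event in
Lemma~\ref{lem:depth}(i) it raises the depth by at most $Y$. A lying phase has
at most $m-Y+1$ wrong calls and leaves the depth unchanged.
\end{lemma}

\begin{proof}
In an honest phase $W=U$ throughout, so all answers are correct. The depth can
rise only at new calls from the pivot on.

In a lying phase, the new calls after the pivot are correct, which gives the
count. Before the pivot, $W=U$ and $x_h\notin W$. Just after it,
$U=W\oplus\langle x_h\rangle$. A later new query lies outside $U$, so adding it
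to both $W$ and $U$ preserves this direct sum. Hence $x_h$ stays outside $W$.
\end{proof}

Let $\mu^{\rm hon}$ and $\mu^{\rm lie}$ be the means of $Y$ for the two kinds
of phase, conditional on $\cG$ just before the kind is chosen.

\begin{lemma}\label{lem:same}
Over a finite field, $\mu^{\rm hon}=\mu^{\rm lie}$. Over $\R$, fix the method
and the adversary's strategy in the earlier phases. Then there is a constant
$\varepsilon>0$ for the present phase such that
$\E|\mu^{\rm hon}-\mu^{\rm lie}|\le1/N$.
\end{lemma}

\begin{proof}
Let $\F$ be finite. In both kinds of phase $W\subseteq U$. So the answer to
each new call is uniform given the past, by \eqref{eq:fresh} or because it is
masked. The other answers are the same function of the past in both kinds. The
calls of the phase therefore have the same conditional law, and so does $Y$.
The real case is proved in Appendix~\ref{app:real}.
\end{proof}

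The adversary chooses the kinds of the phases by Blackwell's approachability
rule \cite{Bla}. We include the short argument.

\begin{lemma}\label{lem:mix}
Fix $\theta\in(0,1]$ and $\tau\in(0,1)$. For every method there is an adversary
such that, with probability $1-o(1)$, after $I=\lfloor\theta N/m\rfloor$ phases
the depth is at most $\theta\tau^2N+o(N)$ and at most
$\theta(1-\tau)^2N+o(N)$ calls have been wrong. The error terms do not depend
on the method.
\end{lemma}

\begin{proof}
Let $\chi_i$ be $1$ if phase $i$ is honest and $0$ otherwise. Define
\[
P_i=\sum_{j\le i}\bigl(\chi_jY_j-\tau^2m\bigr),\qquad
Z_i=\sum_{j\le i}\bigl((1-\chi_j)(m-Y_j)-(1-\tau)^2m\bigr).
\]
Before phase $i$, put $a=\max(P_{i-1},0)$ and $z=\max(Z_{i-1},0)$. The
adversary makes the phase honest with probability $z/(a+z)$, or with
probability one if $a+z=0$. Over $\R$ it takes $\varepsilon$ from
Lemma~\ref{lem:same}.

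If $a+z>0$, the conditional mean of $a(P_i-P_{i-1})+z(Z_i-Z_{i-1})$ is
\[
\frac{az}{a+z}\bigl(m+\mu^{\rm hon}-\mu^{\rm lie}\bigr)
-m\bigl(\tau^2a+(1-\tau)^2z\bigr).
\]
This is at most $N|\mu^{\rm hon}-\mu^{\rm lie}|$, because $az/(a+z)\le N$ and
\begin{equation}\label{eq:square}
\tau^2a+(1-\tau)^2z-\frac{az}{a+z}
=\frac{(\tau a-(1-\tau)z)^2}{a+z}\ge0 .
\end{equation}

Write $t_+=\max(t,0)$ and let $\Psi_i=(P_i)_+^2+(Z_i)_+^2$. We have
$(t+u)_+^2\le t_+^2+2t_+u+u^2$, and the increments of $P$ and $Z$ are at most
$m$ in absolute value. Lemma~\ref{lem:same} now gives
$\E\Psi_i\le\E\Psi_{i-1}+2+2m^2$. Hence $\E\Psi_I\le4Nm=O(N^{4/3})$. By
Markov's inequality, $P_I\le N^{3/4}$ and $Z_I\le N^{3/4}$ with probability
$1-O(N^{-1/6})$.

On the event in Lemma~\ref{lem:depth}(i), Lemma~\ref{lem:phase} bounds the
depth by $\tau^2mI+P_I$. It also bounds the number of wrong calls by
$(1-\tau)^2mI+Z_I+I$. Since $mI\le\theta N$ and $I\le N^{2/3}$, the lemma
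follows.
\end{proof}

The adversaries below exceed $E$ wrong calls with probability $o(1)$. To make
them admissible, let them answer correctly once $E$ calls have been wrong. This
changes each probability by $o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Choose $\tau$ with $1-\sqrt p<\tau<\sqrt R$, and apply Lemma~\ref{lem:mix} with
$\theta=1$. Answer the remaining calls, fewer than $m$, with the zero vector.
Since $\tau^2<R$ and $(1-\tau)^2<p$, with probability $1-o(1)$ the depth is
less than $T$ and fewer than $E$ calls are wrong. The method's list is
determined by $\cG$ at the end of the last phase. By
Lemma~\ref{lem:depth}(ii), it contains $\pi(M)b$ with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $p\le(\ell/(\ell+1))^2$, the claim follows from (c). Otherwise
$C_\ell(p)<(\ell+1)^{-2}$, so we can choose $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
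C_\ell(p)<\frac{\theta}{(\ell+1)^2}<R .
\end{equation}
First use the adversary of Lemma~\ref{lem:mix} with $\tau=1/(\ell+1)$. With
probability $1-o(1)$, the depth at the end of this stage is less than $T$.

The adversary then draws $\ell$ more matrices from the conditional law of $M$
given $\cG$, independently of each other and of $M$. It can do so because this
law does not depend on the method's unused coins. It places these matrices and
$M$ in a uniformly random order. It answers the remaining calls by using the
$\ell+1$ matrices in rotation.

With probability $1-o(1)$, the fraction of wrong calls in the two stages is at
most
\[
\theta\frac{\ell^2}{(\ell+1)^2}+(1-\theta)\frac{\ell}{\ell+1}+o(1)
=\frac{\ell}{\ell+1}-\frac{\ell\theta}{(\ell+1)^2}+o(1).
\]
The limit is less than $p$, by \eqref{eq:theta} and the inequality
$C_\ell(p)\ge\frac1{\ell+1}-\frac p\ell$.

Given $\cG$ at the end of the first stage, the $\ell+1$ matrices are
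independent and identically distributed. Apply Lemma~\ref{lem:depth}(ii) to
each pair, with a one-element list. It shows that the $\ell+1$ corresponding
vectors $\pi(\cdot)b$ are distinct with probability $1-o(1)$. The method's list
is a function of $\cG$ and the ordered tuple of matrices. The position of $M$
in that tuple is uniform and independent of both. A list of size $\ell$ omits
one of $\ell+1$ distinct vectors. So it omits $\pi(M)b$ with probability at
least $1/(\ell+1)-o(1)$.
\end{proof}

\section{Application to least squares}

We return to the overdetermined systems of \cite{HLN}. Let a real matrix $A$
have full column rank, and let $x^*$ minimize $\|Ax-b\|_2$. The central worker
knows only the number of columns and a bound $\kappa$ on
$\sigma_{\max}(A)/\sigma_{\min}(A)$. On a query $(x,t)$ with $t\in\R$, a
correct call returns
\[
M(x,t)=A^\top(Ax-tb).
\]
This map is linear. For $t=1$ it is the gradient of $\frac12\|Ax-b\|_2^2$.

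\begin{corollary}\label{cor:cg}
Fix $p\in(0,1)$, an integer $\ell\ge\lfloor1/(1-p)\rfloor$ and $\eta>0$. Let
$0<\epsilon<1$ and $T=1+\lceil\frac\kappa2\ln\frac2\epsilon\rceil$. In exact
arithmetic, $N=(1+\eta)T/C_\ell(p)+O(1)$ calls, of which any $pN$ may be wrong,
suffice to find $\ell$ vectors such that, with probability $1-O(N^{-2})$, one
of them satisfies
\[
\|A(x-x^*)\|_2\le\epsilon\|Ax^*\|_2 .
\]
The central worker's number of operations is polynomial in $T$ and in the
number of columns. The implied constants and the exponent depend only on $p$,
$\ell$ and $\eta$.
\end{corollary}

\begin{proof}
One product gives $A^\top b$. Each further product gives one step of conjugate
gradients on the normal equations, started at zero. After $j$ steps the
relative error in the norm $\|A\cdot\|_2$ is at most
$2\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^j\le2e^{-2j/\kappa}$ \cite{Saad}. We
let the solver stop if it would divide by zero. Since $\ell+1>1/(1-p)$, we have
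$C_\ell(p)>0$. Apply Theorem~\ref{thm:main}(a) with $R=C_\ell(p)/(1+\eta)$.
\end{proof}

There is no error floor and no condition on the size or pattern of the wrong
answers. The corollary also covers random assignment of calls. Suppose each
call goes to an independent uniformly random worker, and a fraction $p_0<p$ of
the workers is adversarial. By Hoeffding's inequality, more than $pN$ calls are
wrong with probability at most $e^{-2(p-p_0)^2N}$.

Table~\ref{tab:values} evaluates \eqref{eq:cap}. It includes the adversarial
rates $0.2$ and $0.6$ used in the experiments of \cite{HLN}.

\begin{table}[ht]
\centering
\caption{The optimal number $1/C_\ell(p)$ of calls per product. A dash means
that no constant suffices.}\label{tab:values}
\begin{tabular}{||c|c|c|c|c|c||}
\hline
$p$ & $\ell=1$ & $\ell=2$ & $\ell=3$ & $\ell=5$ & $\ell=9$\\
\hline
$0.01$ & $1.23$ & $1.23$ & $1.23$ & $1.23$ & $1.23$\\
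$0.2$ & $3.27$ & $3.27$ & $3.27$ & $3.27$ & $3.27$\\
$0.4$ & $10$ & $7.40$ & $7.40$ & $7.40$ & $7.40$\\
$0.6$ & -- & $30$ & $20$ & $19.7$ & $19.7$\\
$0.8$ & -- & -- & -- & $150$ & $89.7$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and future work}

With exact products and a short output list, every matrix--vector algorithm
tolerates every fixed adversarial rate below one at a constant-factor cost in
calls. Over the reals and large finite fields, the best factor for a
general-purpose method is $1/C_\ell(p)$.

Several questions remain. Remark~\ref{rem:bits} covers exact fixed-point
products, but we have not analyzed reliable workers that make rounding errors.
For approximate solutions of well-conditioned real systems, we do not know
whether the factor in Corollary~\ref{cor:cg} is necessary. When the wrong calls
are placed at random, our result bounds the capacity only from below. Finally,
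the exponent in our running time grows as the rate approaches capacity. A
decoder with a fixed exponent would be needed for practical use.

\appendix
\section{Proof of Lemma~\ref{lem:same} over the reals}\label{app:real}

Condition on $\cG$ just before the kind of the phase is chosen. The method is
then deterministic. The rows of $M$ are independent Gaussian vectors with a
common covariance matrix $\Gamma$, and $\ker\Gamma=W_0$. An honest phase is the
case $\varepsilon=0$ of a lying phase.

Encode the phase by $\omega=(\omega_1,\dots,\omega_m)\in(\R^d)^m$. Here
$\omega_i$ is the answer to call $i$ if that call is new, and an independent
standard Gaussian vector otherwise. The prefix
$(\omega_1,\dots,\omega_{i-1})$ determines the first $i$ queries, which of them
are new, and which of them, if any, is the pivot. It does so by rules that do
not involve $\varepsilon$. In particular, $Y$ is a fixed function of $\omega$
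with values in $[0,m]$.

Fix $\omega$ and a new call $i$. Let $q_1,\dots,q_r$ be the new queries up to
and including this call. They are linearly independent modulo $W_0$, so the
matrix $G=(q_j^\top\Gamma q_k)_{j,k\le r}$ is positive definite. The
conditional density of $\omega_i$ given the prefix is obtained, in each of the
$d$ coordinates, by Gaussian conditioning with covariance matrix
$G+\varepsilon^2D$. Here $D$ is diagonal, with entry one at the pivot if it has
occurred, and zero elsewhere. Adaptivity does not alter this formula, because
each query is a function of the earlier answers. Since $G$ is positive
definite, this conditional density is continuous in $\varepsilon$ at zero. The
conditional densities at calls that are not new do not depend on $\varepsilon$.

The density of $\omega$ is the product of these $m$ conditional densities. It
therefore converges pointwise to its honest counterpart as $\varepsilon\to0$.
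By Scheff\'e's lemma the laws converge in total variation, so
$\mu^{\rm lie}\to\mu^{\rm hon}$. Both means lie in $[0,m]$, and the law of
$\cG$ at the start of the phase does not depend on this phase's $\varepsilon$.
Dominated convergence gives $\E|\mu^{\rm hon}-\mu^{\rm lie}|\to0$. Any
sufficiently small $\varepsilon>0$ thus has the required property. \qed

\end{document}
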